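# Wide MLP provably generalise best when their inputs lie near a curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst case learning curves are studied for multilayer perceptrons with $n$ inputs and $H$ hard threshold units in the first hidden layer, trained on $\alpha nH$ examples. Kowalczyk and Ferrá estimated these curves for inputs concentrated near a polynomial curve. For targets using a vanishing fraction of the units, we compute their thermodynamic limit exactly, for every $\alpha$ and every tolerated training error. We then show that if $n=o(H)$, no continuous input distribution does better. For consistent learning and $\alpha>1/2$, the optimal learning curve over all continuous distributions is therefore exactly $(1+\ln 2\alpha)/(2\alpha)$.

## 1 Introduction

Bounds based on the VC-dimension [5] hold for all input distributions at once, and so reflect the least favourable one. For a *multilayer perceptron* (MLP) with $H$ threshold units in the first hidden layer and $w=nH$ connections to it, this dimension can grow like $w\log H$ [14]. The bounds then say nothing about samples of size $\alpha w$. Kowalczyk and Ferrá [10] showed that such samples nevertheless suffice for certain continuous distributions, concentrated near a polynomial curve. For a constant target and zero training error they found, using [11, 16], that the worst generalisation error tends to $(1+\ln 2\alpha)/(2\alpha)$. For a positive training error $\lambda$ they stated upper and lower estimates which do not meet.

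Lower bounds containing this logarithm are usually proved for one specially built distribution. For halfspaces this has been done, up to constant factors, by Zhivotovskiy and Hanneke [19] and by Kontorovich and Larsen [9]. The latter also show that the logarithm disappears for homogeneous halfplanes. Less is known about bounds valid for *every* continuous distribution. The mass missed by the convex hull of a sample is treated in this generality in [2]. For MLP, cutting the sample points out of a halfspace by Baum's thin slabs [4] gives the lower bound $1/(2\alpha)$, and we know of no better one.

What is the true learning curve for $\lambda>0$? Could another distribution make MLP generalise better still, for instance without the logarithm? We answer the first question by an explicit formula, which also corrects both estimates of [10]. The answer to the second is "no" whenever $n=o(H)$, and in particular for any fixed input dimension: the same formula is a lower bound for all continuous distributions. Informally, a hyperplane is worth at least $n$ freely placed cuts of an interval, whatever the distribution. A deterministic statement in this spirit is the bisection theorem of Hubard and Karasev [8].

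Our bounds coincide when the target uses $o(H)$ units. For larger targets we obtain two sided estimates. For consistent learning with $\alpha\ge e^4/2$ we also remove the target from the upper estimate altogether. Whether the condition $n=o(H)$ is needed for optimality is left open.

## 2 Overview of the formalism

A *unit* is the indicator of a set $\{x\in\mathbf R^n: a_0+\sum_i a_ix_i\ge0\}$. As in [10], the layers above the first are unrestricted. The hypothesis space $MLP(n,H)$ thus consists of all Boolean functions of at most $H$ units. We identify binary functions with sets, call a distribution *continuous* if it has a density, and write $|A|$ for the Lebesgue measure of $A\subset\mathbf R$.

Given a distribution $\mu$ and a target $t$, a hypothesis $h$ has *generalisation error* $\epsilon_h=\mu\{h\ne t\}$. Its *training error* $\epsilon_{h,\vec x}$ is the fraction of points of the sample $\vec x\sim\mu^m$ at which $h\neq t$. For $0\le\lambda\le1$ the *learning curve*¹ is

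$$\epsilon^{wc}_\lambda(m)=\mathbf E\,\sup\{\epsilon_h:\ h\in MLP(n,H),\ \epsilon_{h,\vec x}\le\lambda\}.$$

### 2.1 Thermodynamic limit

We consider sequences of learning systems $(n,H,\mu,t)$, with the index suppressed, such that

$$w=nH\to\infty,\qquad t\in MLP(n,H_t),\qquad H_t\le H,\qquad H_t/H\to\delta .$$

For $\alpha>0$, the lower and upper limits of $\epsilon_\lambda^{wc}(\lfloor\alpha w\rfloor)$ are denoted by $\underline\epsilon_\lambda(\alpha)$ and $\overline\epsilon_\lambda(\alpha)$. They will be expressed through the function

$$\Phi(\alpha,\lambda)\overset{def}{=}\inf_{\theta,c>0}\left\{\theta\lambda+\frac{c}{2\alpha}+\frac1{W_\theta(c)}\right\},\qquad W_\theta(c)\overset{def}{=}\sum_{j=0}^{\lfloor c/\theta\rfloor}\frac{(j\theta-c)^j}{j!}\,e^{c-j\theta}.\tag{1}$$

Theorem 1(i) below shows that $W_\theta(c)\ge1$, so $0\le\Phi\le1$. Being concave in $1/\alpha$, the function $\Phi$ is continuous in $\alpha$.

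### 2.2 Level crossing formalism

In (1), $\theta$ is the price of a training error and $c$ is the price of an interval. Let $\Pi$ be a Poisson process of rate 1 on $\mathbf R$. Let $X$ be a right-continuous path which has slope 1 and jumps down by $\theta$ at each point of $\Pi$.

Call $x$ *rising* if for some $T>x$ we have $X(T-)=X(x)+c$ and $X>X(x)$ on $(x,T)$. Let $T_x$ be the least such $T$, and let $R$ be the set of rising points.

**Theorem 1**

*(i) Each $x$ is rising with probability $1/W_\theta(c)$.*

*(ii) Every bounded interval $I$ satisfies $|I|-\theta\,\Pi(I)\le c+|R\cap I|$.*

*(iii) Let $\alpha,\ell,\eta>0$ and $0\le\lambda\le1$. On the circle $\mathbf T=[0,1)$ there are a Poisson process $\Xi$ of rate $\ell$ and a random set $A$, with a rotation invariant joint law, as follows. The set $A$ is either $\mathbf T$ or a finite union of arcs, its number $k$ of endpoints is bounded, and*

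$$\mathbf E|A|\ge\Phi(\alpha,\lambda)-\eta,\qquad \mathbf E\,\Xi(A)\le(\lambda+\eta)\ell,\qquad \mathbf Ek\le(\alpha^{-1}+\eta)\ell.\tag{2}$$

*Moreover, the mean measure of the pairs (endpoint of $A$, point of $\Xi$) has a bounded density on $\mathbf T^2$.*

Part (i) is a classical exit formula of queueing theory [18]. Part (ii) is a form of the known description of truncated variation by alternating extrema [13, 17]. The passage to a circle in (iii) is what will allow us to treat arbitrary distributions.

**Proof.** (i) Put $W=W_\theta$ on $[0,\infty)$ and $W=0$ on $(-\infty,0)$. Then $W$ is continuous on $[0,\infty)$ with $W(0)=1$. Termwise differentiation gives $W'(y)=W(y)-W(y-\theta)$ away from the multiples of $\theta$. Hence $s\mapsto W(X(x+s)-X(x))$, stopped when its argument leaves $[0,c)$, is a bounded martingale. Optional stopping gives $1=W(c)\,\mathbf P(x\in R)$.

(ii) If $I$ has endpoints $a<b$, the left side is at most $X(b-)-X(a)$. Take a level $y$ with $X(a)<y<X(b-)-c$, and put $x=\sup\{s\in[a,b):X(s)\le y\}$. As $X$ has no upward jumps, $X(x)=y$ and $x$ is rising. So $X(R\cap I)$ contains all such levels. Its measure is at most $|R\cap I|$, because $X$ has slope 1.

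(iii) We work on a circle of length $\ell$ with $\Xi$ of rate 1, and rescale at the end. Extend $\Xi$ periodically to $\mathbf R$, and define $X$ and $R$ from this extension.

Each $x$ is now rising with probability *at least* $1/W_\theta(c)$. To see this, couple the periodic and the ordinary path so that they agree on $[x,x+\ell]$, and suppose that $x$ is rising for the ordinary one. Either the gain $c$ is reached by time $x+\ell$, or both paths exceed $X(x)$ throughout $(x,x+\ell]$. In the second case the periodic path exceeds $X(x)$ forever and tends to infinity. In both cases $x$ is rising for the periodic path.

Let $A_{\theta,c}=\bigcup_{x\in R}(x,T_x)$. Take a component $J$ of this periodic open set, and let $R_J=\{x\in R:(x,T_x)\subset J\}$. We claim that $X(y)>X(x)$ whenever $x\in R_J$, $y\in J$ and $y>x$. Otherwise take the first $y$ for which this fails. Then $y\ge T_x$, and $y\in(x',T_{x'})$ for some rising $x'$. Since $X(x')<X(y)\le X(x)$, we must have $x'<x$. But then the path passes the level $X(x')+c$ before $T_x<T_{x'}$, contrary to the minimality of $T_{x'}$.

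Thus $X(x)$ and $T_x$ are strictly increasing on $R_J$. If $J=(a,b)$ is bounded, it follows that $X(a)=\inf_{R_J}X$ and $X(b-)=c+\sup_{R_J}X$. As $X$ is injective on $R_J$ and has slope 1,

$$|J|-\theta\,\Xi(J)=X(b-)-X(a)\ge c+|R_J|.$$

If $J$ is unbounded, then $J=\mathbf R$, and in the same way $X(x+\ell)-X(x)\ge|R\cap[x,x+\ell)|$ for $x\in R$. Viewing $A_{\theta,c}$ on the circle, we conclude that the triple $v=\ell^{-1}(\mathbf E|A_{\theta,c}|,\ \mathbf E\,\Xi(A_{\theta,c}),\ \mathbf Ek)$ satisfies

$$v_1-\theta v_2-\frac c2v_3\ \ge\ \frac1{W_\theta(c)}\ \ge\ \Phi(\alpha,\lambda)-\theta\lambda-\frac c{2\alpha}.\tag{3}$$

Suppose that the convex hull of these triples, over all $\theta,c>0$, misses the open convex set $\{v_1>\Phi-\eta,\ v_2<\lambda+\eta,\ v_3<\alpha^{-1}+\eta\}$. By separation there are $a_1,a_2,a_3\ge0$ with sum 1 such that all the triples satisfy

$$a_1v_1-a_2v_2-a_3v_3\le a_1\Phi-a_2\lambda-a_3/\alpha-\eta .$$

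Since $v_1\le1$ and $v_2,v_3\ge0$, this remains true, with $\eta/2$ in place of $\eta$, after all the $a_i$ are increased slightly. That contradicts (3) for $\theta=a_2/a_1$ and $c=2a_3/a_1$.

Hence choosing $(\theta,c)$ at random from a suitable finite list, independently of $\Xi$, gives (2) with strict inequalities. Every arc has length at least $c$, so $k$ is bounded. Finally, move each endpoint inwards by an independent uniform amount from a small interval $[0,\zeta]$. This preserves (2) and rotation invariance. Given $\Xi$, each endpoint now has density at most $1/\zeta$, which proves the last assertion. $\square$

## 3 Main results: applications of the formalism

**Theorem 2** *There are continuous distributions $\mu^*_{n,H}$ on $\mathbf R^n$, depending only on $n$ and $H$, such that the following holds for all $\alpha>0$ and $0\le\lambda\le1$.*

*(a) If $\mu=\mu^*_{n,H}$, then*

$$\Phi\Big(\frac{\alpha}{1-\delta},\lambda\Big)\le\underline\epsilon_\lambda(\alpha)\le\overline\epsilon_\lambda(\alpha)\le\Phi\Big(\frac{\alpha}{1+\delta},\lambda\Big),\tag{4}$$

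*where the lower bound is asserted for $\delta<1$. In particular, for $\delta=0$ the learning curve converges to $\Phi(\alpha,\lambda)$.*

*(b) If $\mu=\mu^*_{n,H}$ and $\alpha\ge e^4/2$, then $\overline\epsilon_0(\alpha)\le(1+\ln2\alpha)/(2\alpha)$ for all targets in $MLP(n,H)$.*

*(c) If $n/H\to0$ and $\delta<1$, then the lower bound in (4) holds for every sequence of continuous distributions.*

The upper bounds are prepared in Section 3.1 and the lower bounds in Section 3.2. The proof is completed in Section 3.3.

### 3.1 Piecewise constant functions

Let $PC(d)$ be the class of binary functions on $[0,1)$ which change value at most $d$ times, with pieces consisting of a single point allowed. In this subsection the $m$ sample points are uniform on $[0,1)$, $d\to\infty$ and $m/d\to\alpha$.

**Claim 1.** *The expected supremum of $|S|$, over the sets $S\in PC(d)$ containing at most $\lambda m$ sample points, is at most $\Phi(\alpha,\lambda)+o(1)$.*

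**Claim 2.** *Let $\alpha\ge e^4/2$. For any measurable targets, the expected supremum of $\epsilon_h$, over the $h\in PC(d)$ with zero training error, is at most $(1+\ln2\alpha)/(2\alpha)+o(1)$.*

For both proofs we rescale the segment to $[0,m)$. We couple the sample with $\Pi$ so that on this segment they differ in at most $\sqrt m$ points on average.

**Proof of Claim 1.** The set $S$ consists of at most $d/2+1$ intervals. By Theorem 1(ii),

$$|S|\le\theta\,\Pi(S)+c(d/2+1)+|R\cap[0,m)|.$$

By Theorem 1(i), the expected supremum of $|S|/m$ is at most $\theta\lambda+c/(2\alpha)+1/W_\theta(c)+o(1)$. Now take the infimum over $\theta$ and $c$. $\square$

**Proof of Claim 2.** Put $\gamma=\frac12\ln2\alpha\ge2$, and extend $t$ with period $m$. At the cost of $O(\sqrt m)$ further changes on average, we may assume that $h=t$ at all points of $\Pi$ in $[0,m)$.

Consider a gap $[x,x+g]$ between consecutive such points. The error of $h$ in this gap, minus $\gamma$ times its number of changes there, is at most $(g-2\gamma)^++\psi(x,g)$, where

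$$\psi(x,g)=\begin{cases}|\{s\in[x,x+g]:t(s)\ne t(x)\}|&\text{if }t(x+g)=t(x),\\ g-\gamma&\text{otherwise.}\end{cases}$$

Indeed, in the first case $h$ is constant on the gap or changes at least twice. In the second it changes at least once. Summing over the gaps, with the ends of the segment contributing $O(1)$, we bound the expected supremum by

$$\frac\gamma\alpha+e^{-2\gamma}+\frac1m\int_0^m\!\!\int_0^\infty e^{-g}\psi(x,g)\,dg\,dx+o(1).$$

The first two terms add up to $(1+\ln2\alpha)/(2\alpha)$, so it remains to show that the third is not positive.

Let $q(g)$ be the fraction of $x\in[0,m)$ with $t(x+g)\ne t(x)$. The first case of $\psi$ contributes

$$I=\int_0^\infty e^{-g}\int_0^g\frac{q(s)+q(g-s)-q(g)}2\,ds\,dg=\int_0^\infty e^{-g}q(g)\Big(1-\frac g2\Big)dg .$$

As $I\ge0$, the third term is at most

$$2I+\int_0^\infty e^{-g}q(g)\,(g-\gamma)\,dg=(2-\gamma)\int_0^\infty e^{-g}q(g)\,dg\le0.\qquad\square$$

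### 3.2 Arbitrary continuous distributions

**Claim 3.** *Let $n/H\to0$ and $m/(nH)\to\alpha$, and let the distributions $\mu$ be continuous. Fix $\epsilon<\Phi(\alpha,\lambda)$. With probability tending to 1, some $S\in MLP(n,H)$ with $\mu(S)\ge\epsilon$ contains at most $\lambda m$ of the $m$ sample points.*

We divide the space into cells of mass $O(1/m)$ and arrange the cells in groups of $n$. A hyperplane through random points of a group turns out to cut each of its cells as if the cell were an interval. We then plant the configuration of Theorem 1(iii) in every cell, with equal numbers of endpoints within a group, and show that planting hardly changes the optimum.

Several ideas are borrowed. Partitions crossed little by any hyperplane go back to [7], and we build ours by the energy argument familiar from regularity lemmas. Stability of orientations is the theme of the same-type lemma [3]. Transferring results from a planted model is standard for random constraint satisfaction [1].

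**Proof.** Fix a small $\eta>0$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$, $\lambda$ and $\eta$. Note that $n^2/m\to0$. Write $\Phi=\Phi(\alpha,\lambda)$, and let $\mu_C$ denote $\mu$ conditioned on $C$.

Call a set $S$ *admissible* if it is a Boolean function of at most $(1+(4+\alpha)\eta)H$ units and $\mu(S)\ge\Phi-6\eta$. For a finite set of points $P$ put

$$f(P)=\min\big(m,\ \min\{\#(P\cap S): S\text{ admissible}\}\big).$$

Adding a point to $P$ increases $f$ by 0 or 1.

*Step 1: cells.* By the ham sandwich theorem [15], any $n$ finite measures with densities on $\mathbf R^n$ are bisected by a common hyperplane. Choose $j$ with $\eta w/2<2^j\le\eta w$. Bisect all current parts, $n$ at a time, for $j$ rounds. This uses at most $\eta H+\log_2w$ hyperplanes, and gives cells with $m\mu(C)\le L\overset{def}{=}3\alpha/\eta$.

For a hyperplane $Q$, let $s_C(Q)$ be the probability that $Q$ separates two independent points drawn from $\mu_C$. Cutting all cells by $Q$ lowers $\sum_C\mu(C)^2$ by exactly $\sum_C\mu(C)^2s_C(Q)$. Initially $\sum_C\mu(C)^2\le L/m$. So if we keep cutting by hyperplanes which violate the following inequality, we stop after at most $\eta H$ cuts, with

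$$\sum_C\mu(C)^2s_C(Q)\le\frac{L}{\eta mH}\qquad\text{for every hyperplane }Q.\tag{5}$$

Null cells are ignored. The partition is deterministic, and eventually uses at most $3\eta H$ units.

Call $C$ *small* if $m\mu(C)<\eta$. Sort the other cells into *classes* $\ell\le m\mu(C)<(1+\eta)\ell$, where $\ell=\eta,\ \eta(1+\eta),\ \eta(1+\eta)^2,\dots$ runs through $J_0=O(1)$ values. A class of total mass at least $\eta/J_0$ has $K=\Theta(m)$ cells. From each such class draw disjoint uniformly random $n$-tuples of cells, called *groups*, one after another, for as long as at least $\eta K$ cells remain. There are $O(m/n)$ groups. The cells which are neither small nor grouped have total mass at most $3\eta$.

*Step 2: a coordinate in each cell.* Let $(C_1,\dots,C_n)$ be a group, and draw independent *anchors* $y_i\sim\mu_{C_i}$. Write $D(x_1,\dots,x_n,z)$ for the determinant of the vectors $(1,x_1),\dots,(1,x_n),(1,z)$. By continuity of $\mu$, all determinants in this step are almost surely nonzero.

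The quotient of $\mathbf R^{n+1}$ by the span of the vectors $(1,y_j)$, $j\ne i$, is a plane. Choose a basis of this plane as a measurable function of these $n-1$ anchors. Let $a_i(z)\in[0,2\pi)$ be the polar angle of the image of $(1,z)$, and put

$$u_i(z)=\mu_{C_i}\{z':a_i(z')\le a_i(z)\}.$$

The level sets of $a_i$ lie in hyperplanes, so $u_i$ is uniformly distributed under $\mu_{C_i}$.

Let $Q_i$ be the hyperplane (or empty set) corresponding to the angles $0$ and $\pi$. Up to a sign $\sigma_i=\pm1$ determined by the anchors, $D(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_n,z)$ is a positive multiple of $\sin(a_i(z)-a_i(x))$. So for almost all $x,z\in C_i$ on the same side of $Q_i$, its sign is $\sigma_i\operatorname{sgn}(u_i(z)-u_i(x))$.

Now, given the group, draw $x_j\sim\mu_{C_j}$ for all $j$ and $z\sim\mu_{C_i}$, independently of each other and of the anchors. We claim that

$$\mathbf P\big[\sigma_i\operatorname{sgn}D(x_1,\dots,x_n,z)\ne\operatorname{sgn}(u_i(z)-u_i(x_i))\big]=O(n/H),\tag{6}$$

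where the probability includes the choice of the group.

Suppose that a hyperplane $Q$ is determined by points drawn from the cells of the group other than $C_j$. Given those cells and points, $C_j$ is uniform among the other $K-n+1$ cells of its class, each of mass at least $\eta/m$. By (5), $Q$ separates two independent points of $C_j$ with probability at most

$$\frac1{K-n+1}\Big(\frac m\eta\Big)^2\frac L{\eta mH}=O(1/H).$$

Apply this first to $Q_i$ and the pair $x_i,z$. Then replace $y_j$ by $x_j$ in $D(y_1,\dots,x_i,\dots,y_n,z)$, for one $j\ne i$ at a time. The sign changes only if the hyperplane through the other $n$ arguments separates $y_j$ from $x_j$, and none of those arguments comes from $C_j$. A union bound over these $n$ events gives (6).

*Step 3: a planted sample.* Let $P$ be the Poisson process with intensity $m\mu$ on the small cells and $\ell\mu_C$ on each cell $C$ of class $\ell$. For each class take $(\Xi,A)$ from Theorem 1(iii), and let $(p_k)$ be the law of the number of endpoints. We modify $P$ as follows, independently for each group.

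1. Draw a single value $k$ from $(p_k)$.
2. For $i=1,\dots,n$, draw independent copies $(\Xi_i,A_i)$ of $(\Xi,A)$ conditioned on this value. List the endpoints of $A_i$ in uniformly random order as $\tau_i^1,\dots,\tau_i^k$.
3. Lift every point of $\Xi_i$ and every endpoint independently to $C_i$, lifting $u$ according to $\mu_{C_i}(\,\cdot\mid u_i=u)$. The lifted $\Xi_i$ replaces $P\cap C_i$. The lift of $\tau_i^r$ is called $x_i^r$.

Call the resulting process $P^*$. For each group and each $r\le k$, add the unit whose hyperplane passes through $x_1^r,\dots,x_n^r$.

Away from the endpoints, membership of $u_i(z)$ in $A_i$ is a Boolean function of the $k$ signs $\operatorname{sgn}(u_i(z)-\tau_i^r)$. Define $S\cap C_i$ by applying the same function to the signs $\sigma_i\operatorname{sgn}D(x_1^r,\dots,x_n^r,z)$. Complete $S$ by adding the small cells which contain no point of $P^*$. Let $B$ be the set of points of grouped cells at which the two lists of signs differ.

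Rotation invariance makes each $\tau_i^r$ uniform, even given $k$. Hence, given the group, the anchors and $k$, the points $x_1^r,\dots,x_n^r$ are independent with laws $\mu_{C_1},\dots,\mu_{C_n}$, as (6) requires. Under the same conditioning, the last assertion of Theorem 1(iii) shows that the mean measure of the pairs $(x_i^r,z)$ with $z\in P^*\cap C_i$ is at most a constant times $\mu_{C_i}\otimes\mu_{C_i}$. These pairs are independent of the $x_j^r$ with $j\ne i$. Summing (6) over $r$ and over the $O(m)$ grouped cells, each of mass at most $L/m$, gives

$$\mathbf E\,\mu(B)=O(n/H),\qquad\mathbf E\,\#(P^*\cap B)=O(mn/H).\tag{7}$$

Next we check that $S$ is admissible with probability tending to 1. Let $s$ be the total mass of the small cells, and let $s'$ be the sum of $\ell/m$ over the grouped cells. Both are deterministic, and $1-4\eta\le s+s'\le1$.

By (2), the number of added units has mean at most $(\alpha^{-1}+\eta)m/n=(1+\alpha\eta+o(1))H$. Its variance is $O(H)$, and the partition needs at most $3\eta H$ further units. Also

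$$\mu(S)\ge\sum_{\text{grouped }C_i}\frac\ell m|A_i|+\sum_{\text{small, empty }C}\mu(C)-\mu(B).$$

The two sums together have mean at least $s'(\Phi-\eta)+s(1-\eta)\ge\Phi-5\eta$ and variance $O(n/m)$. Chebyshev's inequality and (7) now give admissibility.

By (2) and (7), $\mathbf E\,\#(P^*\cap S)\le(\lambda+\eta)m+o(m)$. Since $f\le m$ always,

$$\mathbf Ef(P^*)\le(\lambda+\eta)m+o(m).\tag{8}$$

*Step 4: removing the planting.* Pass from $P$ to $P^*$ by planting the groups one at a time. To assess one such step, let $U$ be the set of cells of the current class which are not in earlier groups, so that $\#U\ge\eta K=\Theta(m)$. Condition on the earlier groups and on all points outside the cells of $U$.

Before the step, the points in these cells form a Poisson process. We denote expectation under its law by $\mathbf E_0$. After the step, their law has the following density with respect to that law:

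$$Z=\mathbf E_{G,y}\sum_kp_k\prod_{i=1}^n\rho_k\big(u_i(P\cap C_i)\big),\qquad\rho_k(\Xi)=\frac{\mathbf P(k\mid\Xi)}{p_k}.$$

Here $\mathbf E_{G,y}$ averages over the new group $G=(C_1,\dots,C_n)$ and its anchors, and only values with $p_k>0$ are included. We have $\mathbf E\rho_k(\Xi)=1$ and $\sum_kp_k\rho_k\equiv1$, and $\rho_k\le b$ for a constant $b$.

Expand $\mathbf E_0Z^2$ using two independent groups $G,G'$ drawn from $U$. A cell belonging to only one of them integrates to 1. If the groups share at most one cell, the contribution is exactly 1, because $\sum_kp_k\rho_k\equiv1$. If they share $j\ge2$ cells, it is at most $b^j$. The latter event has probability at most $\binom nj(n/\#U)^j$. Therefore

$$\mathbf E_0(Z-1)^2\le\sum_{j\ge2}\frac1{j!}\Big(\frac{bn^2}{\#U}\Big)^j=O(n^4/m^2).$$

The Poincaré inequality for a Poisson process with intensity $\nu$ states that $\operatorname{Var}f\le\mathbf E\int(f(P\cup\{x\})-f(P))^2\,\nu(dx)$ [12, Chapter 18]. Here it gives $\operatorname{Var}_0f\le m$. By the Cauchy–Schwarz inequality, the step changes the expectation of $f$ by

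$$\big|\mathbf E_0[(Z-1)(f-\mathbf E_0f)]\big|=O(n^2/\sqrt m).$$

Summing over the $O(m/n)$ groups, we get

$$|\mathbf Ef(P)-\mathbf Ef(P^*)|=O(n\sqrt m)=o(m).\tag{9}$$

*Step 5: the actual sample.* The intensity of $P$ is dominated by $m\mu$ and falls short of it by total mass at most $\eta m$. So $P$ can be coupled with $\vec x$ in such a way that on average at most $\eta m+\sqrt m$ sample points are missing from $P$. By (8) and (9), $\mathbf Ef(\vec x)\le(\lambda+2\eta)m+o(m)$.

Changing one sample point changes $f$ by at most 1, so $\operatorname{Var}f(\vec x)\le m$ by the Efron–Stein inequality [6]. Hence, with probability tending to 1, some admissible set contains at most $(\lambda+3\eta)m$ sample points.

Remove the surplus points from this set, $n$ at a time, by deleting hyperplanes through them, as in [4]. Each deletion costs two units and no mass, and eventually $7\alpha\eta H$ units suffice. We obtain a set of mass at least $\Phi-6\eta$ which contains at most $\lambda m$ sample points and uses at most $(1+(4+8\alpha)\eta)H$ units.

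Finally, by continuity choose $\zeta>0$ with $\Phi(\alpha/(1-\zeta),\lambda)>\epsilon$. The claim follows by applying what we have proved with $\lfloor(1-\zeta)H\rfloor$ in place of $H$ and with $\eta$ small enough. $\square$

### 3.3 Link to multilayer perceptron

**Proof of Theorem 2.** For (c), apply Claim 3 with $H-H_t$ units, and let $h$ differ from $t$ exactly on $S$. Then $h\in MLP(n,H)$, $\epsilon_{h,\vec x}\le\lambda$ and $\epsilon_h=\mu(S)$.

For (a) and (b) we use an explicit version of the thickened curve of [10]. Put $M=w^3$. Let $\mu^*_{n,H}$ be uniform on the union of disjoint equal balls $B_1,\dots,B_M$, where $B_j$ is centred at $(j,j^2,\dots,j^n)$. Take the radius so small that two conditions hold.

1. $D(z_0,\dots,z_n)>0$ whenever the $z_i$ come from distinct balls in increasing order. At the centres this is a Vandermonde determinant.
2. No ball meets the hyperplane given by the coefficients of $\prod_{r\in F}(s-r)$, for any $F\subset\{\frac32,\frac52,\dots,M-\frac12\}$ with $1\le\#F\le n$.

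Split $[0,1)$ into equal intervals $I_1,\dots,I_M$. Replacing each sample point in $B_j$ by an independent uniform point of $I_j$ produces a uniform sample on $[0,1)$.

*Upper bounds.* By condition 1, a hyperplane meets at most $n$ balls. Moreover, a unit changes value at most $n$ times along any sequence $z_1\in B_1,\dots,z_M\in B_M$. Indeed, the affine dependence among any $n+2$ of these points has nonzero coefficients of alternating signs. So no affine function is alternately nonnegative and negative on them.

With probability $1-O(1/w)$, the sample points lie in distinct balls and avoid the at most $w$ balls on which $t$ is not constant. Let $z_j$ be the sample point in $B_j$ if there is one, and the centre otherwise. Define $\tilde h=h(z_j)$ and $\tilde t=t(z_j)$ on $I_j$. Then $\tilde h\in PC(w)$ and $\tilde t\in PC(nH_t)$, and $\tilde t$ does not depend on the sample.

Passing from $(h,t)$ to $(\tilde h,\tilde t)$ preserves the training error and changes the generalisation error by at most $2w/M$. Claim 1, applied to $\{\tilde h\ne\tilde t\}\in PC(w+nH_t)$, gives the upper bound in (4). Claim 2 gives (b).

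*Lower bound.* Here no relation between $n$ and $H$ is assumed. Put $d=n(H-H_t)$, and apply Claim 3 in dimension one, with $d$ units, to the uniform sample. Keep only those $I_j$ which lie wholly in the resulting set. This loses measure at most $d/M$, and leaves a pattern on $1,\dots,M$ with at most $d$ changes.

By condition 2, a single unit realises any $n$ of these changes while being constant on every ball. The parity of $H-H_t$ such units, or its complement, therefore selects exactly the corresponding balls. Let $h$ differ from $t$ on this set, as in the proof of (c). $\square$

**Corollary 3** *Let $n/H\to0$, and let $\mu$ range over all continuous distributions on $\mathbf R^n$. If $\delta=0$, then for all $\alpha>0$ and $0\le\lambda\le1$,*

$$\inf_\mu\ \epsilon_\lambda^{wc}(\lfloor\alpha w\rfloor)\to\Phi(\alpha,\lambda).$$

*For $\alpha\ge e^4/2$ we also have*

$$\inf_\mu\ \sup_{t\in MLP(n,H)}\epsilon_0^{wc}(\lfloor\alpha w\rfloor)\to\frac{1+\ln2\alpha}{2\alpha}.$$

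**Proof.** The upper bounds are Theorem 2(a) and (b). For the lower bounds, apply (c) to distributions approaching the infima. In the second statement use a constant target and formula (10) below. $\square$

### 3.4 Comparison with earlier estimates

Put $g(p)=p(1+\ln(1/p))$, which is strictly increasing on $(0,1)$. The infimum in (1) has a closed form when few training errors are tolerated:

$$\Phi(\alpha,\lambda)=g(p)\qquad\text{if }\ p\overset{def}{=}\lambda+\frac1{2\alpha}<1\ \text{ and }\ \lambda\le p^2.\tag{10}$$

The inequality $\Phi\le g(p)$ follows by taking $\theta=c=\ln(1/p)$, since $W_c(c)=e^c$.

For the converse, take the gaps of $\Pi$ longer than $\ln(1/p)$. Per unit length there are $p$ of them, their total length is $g(p)$, and $p^2$ points of $\Pi$ lie between two of them. Filling in $\lambda$ of these points per unit length leaves $p-\lambda=1/(2\alpha)$ intervals. Theorem 1(i) and (ii) then give $g(p)-\theta\lambda\le c/(2\alpha)+1/W_\theta(c)$ for all $\theta$ and $c$, which proves (10).

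At $\lambda=0$, formula (10) recovers the constant target curve of [10]. For $\lambda>0$ and a constant target, inequality (7) of that paper, as printed, places the limit between $g(\frac1{2\alpha}+\frac\lambda4)$ and $g(\frac1{2\alpha}+\frac\lambda2)$. Neither estimate holds in general.

The upper estimate fails throughout the range of (10) with $\lambda>0$. For example, at $\alpha=2$ and $\lambda=0.05$ it is $0.630$, whereas the limit is $g(0.3)\approx0.661$.

For the lower estimate take $\theta=1$. Then $X$ is a martingale whose jumps have size 1, and optional stopping gives $1/W_1(c)\le1/(c+1)$. Hence $\Phi(\alpha,\lambda)\le\lambda+\sqrt{2/\alpha}$. This is below $g(\lambda/4)$ when $0<\lambda<4e^{-3}$ and $\alpha$ is large.

The qualitative conclusion of [10] is unaffected: MLP can generalise from $O(w)$ examples. Theorem 2 gives the exact rate and shows that, for $n=o(H)$, no continuous input distribution improves on it.

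## Footnotes

¹ We put $\sup\emptyset=0$. Events concerning an optimum over $MLP(n,H)$ are projections of Borel sets, and hence measurable in the completed probability space.
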